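# A Structural Dichotomy for Two-Player Games under Live Group Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *live group* is a set of edges in a game graph, one of which must be taken infinitely often if the group's source vertices are visited infinitely often. Schmuck, Thejaswini, Sağlam and Nayak proved that reachability and parity games under such assumptions are NP-complete, and that they are tractable if every group has a single source vertex. We determine where the boundary between these two results lies.

The *depth* of a family of sets is the length of a longest sequence of members in which each contributes at least two new elements. We reduce games of size $N$ whose source sets have depth $r$ to ordinary parity games of size $N^{2r+O(1)}$. Reachability objectives can then be solved in time $N^{r+O(1)}$. With the recent polynomial-time algorithms for parity games, parity objectives can be solved in time $N^{O(r+1)}$. Conversely, both problems are NP-complete for every hereditary class of source families of unbounded depth. The four classes of progress assumptions that Schmuck et al. solve separately have depth at most one, even when combined. Finally, under the Strong Exponential Time Hypothesis, the exponent at fixed depth $r\ge1$ cannot be lower than $r$ for reachability or $2r$ for parity.

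**Keywords:** Graph Games · Progress Assumptions · Live Groups · Dichotomy · Fine-Grained Complexity

## 1 Introduction

A controller for a cyber-physical system is often computed by solving a two-player game on a finite abstraction of the plant. Such an abstraction forgets that the physical world makes progress. In the model of a warehouse, for instance, a request may be postponed forever, although the real dispatcher serves it sooner or later. The usual remedy is an *augmented game* $(G,\Phi,\psi)$, in which the controller has to meet its specification $\Phi$ only on plays that satisfy a progress assumption $\psi$. Abstractions are large and carry many such assumptions, so it matters which of them can be handled efficiently.

Schmuck, Thejaswini, Sağlam and Nayak [16] studied this question for five classes of assumptions. Four of them, taken one at a time, keep reachability games in PTIME and parity games in quasi-polynomial time (QP). These are live edges, co-live edges, singleton-source live groups and persistent live groups. The fifth class, general live groups, makes both problems NP-complete, already when each group has two source vertices. This is the class that arises when fair components are composed.

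We show that the complexity is governed by how the source sets of the groups overlap. Call a sequence of sets *fresh* if each of them has at least two elements that occur in no earlier set. The *depth* of an assumption is the length of a longest fresh sequence of its source sets. Our results are the following (see Table 1).

1. Games of size $N$ and depth $r$ reduce to non-augmented parity games of size $N^{2r+O(1)}$ (Thm. 1). Neither the number of groups nor the number or size of their source sets is restricted. Any mixture of the four tractable classes of [16] is a special case of depth at most one (Cor. 1).
2. For every hereditary class of source families, reachability and parity games are in PTIME if the class has bounded depth, and NP-complete otherwise. The hard classes are exactly those that contain all matchings or all chains (Thm. 2).
3. Under the Strong Exponential Time Hypothesis (SETH), our exponent $r+O(1)$ for reachability is optimal up to the additive constant, and parity objectives need exponent at least $2r$ (Thm. 3). Hence, under SETH, parity is strictly harder than reachability at every sufficiently large fixed depth. For parity, our upper and lower bounds on the exponent still differ by a constant factor.

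| Augmentation type | Shown in [16] | Reachability games | Parity games |
|---|---|---|---|
| live edges, co-live edges, singleton-source and persistent live groups | PTIME / QP, each class separately | PTIME, all at once | PTIME†, all at once |
| live groups of fixed depth $r\geq1$ | in NP | $N^{r+O(1)}$; not $O(N^{r-\varepsilon})$‡ | $N^{O(r)}$†; not $O(N^{2r-\varepsilon})$‡ |
| live groups from a hereditary class of unbounded depth | NP-complete for matchings | NP-complete | NP-complete |

**Table 1.** Our results are in the last two columns. Entries marked † use a polynomial-time parity game algorithm (Lem. 2); without it we obtain QP. Entries marked ‡ assume SETH.

The closest algorithmic work, besides [16], is that of Banerjee et al. [1]. They solve Rabin and GR(1) games with live edges. This covers, for example, reachability games with a fixed number of general live groups next to the live edges. Hausmann et al. [8] reduce parity games with live edges to parity games, building on the gadgets for stochastic games of [3]. Our reduction uses the same idea, but applies it also to groups that are left with a single source vertex only inside a subgame. Games with live groups are Rabin games, but the general algorithms of [13,7] depend factorially on the number of pairs, here the number of groups plus the number of even priorities. In general, a dependence of this kind is unavoidable under the Exponential Time Hypothesis [2].

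Our proofs also draw on Zielonka trees [17] and on Rabin measures [12,13]. The question of restricting how constraints overlap, and not what they say, is borrowed from constraint satisfaction [6]. We note that polynomial-time solvability of parity games is not our result. It comes from recent work of OpenAI and of Hajiaghayi and Mittal, and we use it in the form proved by Comin [4]. For live edges, co-live edges or singleton-source groups alone, it already gives PTIME through the reductions in [8,16].

## 2 Preliminaries

**Notation.** We write $[a;b]$ for the set of integers from $a$ to $b$. Tuples of equal length are compared lexicographically, and $x|_j$ consists of the first $j$ entries of $x$. Note that $x\le y$ implies $x|_j\le y|_j$. Logarithms are binary, $0^0=1$, and the constants in exponents of the form $O(\cdot)$ are absolute.

**Game Graphs.** A game graph $G=(V,E)$ is a finite directed graph without dead ends, with $V$ partitioned into the vertices $V_0$ of Player 0 and $V_1$ of Player 1. We put $n=|V|$. For $H\subseteq E$, the set $\mathsf{src}(H)$ contains the vertices in which an edge of $H$ starts. A *play* is an infinite path. For a set $X$ of vertices or edges, $\square\lozenge X$ says that the play meets $X$ infinitely often.

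**Strategies and Winning.** A strategy chooses a successor for every finite path that ends in a vertex of its player. It is *positional* if the choice depends only on that vertex. The winning region $\mathit{Win}_0$ contains the vertices from which Player 0 has a strategy all of whose plays satisfy her objective. A *dominion* is a set $D$ of vertices for which she has a strategy whose plays from $D$ stay in $D$ and are winning. Such a strategy *witnesses* $D$.

**Reachability, Parity and Rabin Games.** The reachability objective $\lozenge T$ asks for a visit to $T$. A parity objective is given by priorities $\mathbb P\colon V\to[0;2h-1]$ and asks that the largest priority seen infinitely often be even. We may assume $1\le h\le n$. A Rabin objective is given by pairs $(F,B)$ with $F\subseteq V$ and $B\subseteq E$, and asks for $\square\lozenge F\wedge\neg\square\lozenge B$ for some pair. Edge sets and edge priorities can be moved to vertices by subdividing edges.

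**Lemma 1 ([5,17]).** *In a Rabin game, Player 0 has one positional strategy that wins from all of $\mathit{Win}_0$. Deciding whether a vertex lies in $\mathit{Win}_0$ is in NP.*

**Lemma 2 ([4, Thm. 2]).** *The winning regions and positional winning strategies of a parity game can be computed in deterministic polynomial time.*

Lem. 2 is used only for the polynomial bounds on parity objectives. We also need the algorithm of Jurdziński and Lazić, restricted to small dominions in the manner of Schewe [15]. App. A derives this version from their paper.

**Lemma 3 ([11]).** *Given a parity game with $m$ edges and priorities in $[0;2q]$, and an integer $M\geq1$, one can compute a dominion that contains every dominion of at most $M$ vertices, with a positional witnessing strategy, in time*
$$m\cdot M\cdot\binom{\lceil\log M\rceil+q+1}{q}\cdot(q+\log (mM))^{O(1)}.$$

## 3 Problem Statement

It is convenient to let the source set of a group be larger than its edges require.

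**Definition 1.** A *guarded group* is a pair $(S,H)$ with $H\subseteq E$ and $\mathsf{src}(H)\subseteq S\subseteq V$. We call $S$ its *source set*. The group is *wide* if $|S|\geq2$, and it is a *live group* if $S=\mathsf{src}(H)$. A set $\mathcal H$ of guarded groups represents the assumption
$$\psi(\mathcal H):=\bigwedge_{(S,H)\in\mathcal H}\big(\square\lozenge S\Rightarrow\square\lozenge H\big).$$
Its *source family* is $\{S\mid (S,H)\in\mathcal H\}$. In the *augmented game* $\mathfrak G=(G,\Phi,\psi(\mathcal H))$, the objective of Player 0 is $\psi(\mathcal H)\Rightarrow\Phi$. We write $N$ for the size of its explicit description.

Several groups may share a source set. Our upper bounds hold for guarded groups containing edges of either player. Our lower bounds use only live groups of Player 1 edges.

Reachability is a special case of parity with $h=1$. To see this, replace the outgoing edges of each target by a self-loop and delete the edges starting in targets from all groups, keeping the source sets. Then give priority $0$ to the targets and $1$ to all other vertices.

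An augmented parity game is in turn a Rabin game. Its pairs are
$$F_p=\{v\mid \mathbb P(v)\ge p\},\qquad B_p=\{(v,w)\in E\mid \mathbb P(v)>p\}\tag{1}$$
for each even $p\in[0;2h-2]$, and $(F_g,B_g)=(S,H)$ for each group $g=(S,H)$. Thus Lem. 1 applies to all games considered here.

**Problem 1.** For which classes of source families can reachability and parity games augmented with live groups be solved in polynomial time, and with which exponent?

By [16], families of singletons are tractable and families of disjoint pairs are NP-hard.

## 4 Bounded-Depth Live Group Assumptions

Suppose that Player 0 tries to exploit a group $(S,H)$ and that Player 1 responds by avoiding $S$. In the subgame that remains, all source sets have lost their vertices in $S$. A group left with one source vertex behaves like a live edge. The following parameter counts how often this can happen before no group has two source vertices left.

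**Definition 2.** A sequence of sets $S_1,\dots,S_r$ is *fresh* if $|S_j\setminus(S_1\cup\dots\cup S_{j-1})|\ge2$ for all $j\in[1;r]$. The *depth* of a family of sets is the largest length of a fresh sequence of its members. The depth of $\mathcal H$ is the depth of its source family.

**Example 1.** Depth $0$ means that no group is wide. If all source sets have at most two elements, the depth is the matching number of the graph formed by the two-element ones.

For instance, suppose that job $i\in[1;m]$ can be started from its own station $s_i$ or from a dispatcher $d$. The live group $\{(s_i,\mathit{job}_i),(d,\mathit{job}_i)\}$ says that this job is not starved. There are $m$ wide groups with $m$ different source sets, but these sets form a star, so the depth is $1$.

**Theorem 1.** *Let $\mathfrak G$ be a parity game of size $N$ with priorities in $[0;2h-1]$, augmented with a set of guarded groups of depth $r$, of which $k$ are wide. Put $Z=\binom{h+r}{r}k^r\le N^{2r}$. In time $Z\cdot N^{O(1)}$, the game $\mathfrak G$ can be reduced to a non-augmented parity game with priorities in $[0;2(h+r)+2]$. The winning region and a positional winning strategy of Player 0 in $\mathfrak G$ can be computed*

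1. *in time $(2k)^r\cdot N^{O(1)}\le N^{r+O(1)}$ for a reachability objective;*
2. *in time $N^{O(r+1)}$ for a parity objective, using Lem. 2;*
3. *in time $Z\cdot N^{O(\log(h+r+1))}$ for a parity objective, without Lem. 2.*

To prove the theorem we define the reduction and then establish its two directions, Lem. 4 and Lem. 5.

### 4.1 Reduction to Non-Augmented Parity Games

**Contexts.** A *colour* is an even priority or a wide group. Each colour $c$ has its Rabin pair $(F_c,B_c)$ from Sec. 3. A *context* is a sequence $t=c_1\dots c_i$ of colours such that

- at most $r$ entries are groups, and
- the remaining entries form a prefix of $2h-2,\,2h-4,\dots,0$.

Contexts have length at most $\ell:=h+r$. We write $\epsilon$ for the empty context, $t_{\le j}$ for $c_1\dots c_j$, and
$$U(t):=F_{c_1}\cup\dots\cup F_{c_i}.$$
There are $\binom{a+b}{b}k^b$ contexts with $a$ priorities and $b$ groups, hence at most $(h+1)(r+1)Z$ in total.

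**Options.** For a vertex $v$ and a context $t=c_1\dots c_i$, the *options at $(v,t)$* are

- the symbol $*$, provided that $i\ge1$ and $v\in F_{c_i}$, and
- every group $(S,H)\in\mathcal H$, wide or not, with $S\setminus U(t)=\{v\}$.

**The Game $\mathcal P$.** The priorities of $\mathcal P$ are placed on its moves. For $j\in[0;\ell]$ let $\mathsf{even}_j=2(\ell-j)+2$ and $\mathsf{odd}_j=2(\ell-j)+1$, so that
$$\mathsf{even}_0>\mathsf{odd}_0>\mathsf{even}_1>\mathsf{odd}_1>\dots>\mathsf{even}_\ell>\mathsf{odd}_\ell>0 .$$
Every pair $(v,t)$ is a position of Player 0. She has three kinds of moves from such positions:

- *descend* from $(v,t)$ to $(v,tc)$, where $tc$ is a context, with priority $0$;
- *ascend* from $(v,tc)$ to $(v,t)$, with priority $\mathsf{odd}_{|t|}$;
- *commit* from $(v,t)$ to $(v,t,o)$, where $o$ is an option at $(v,t)$, with priority $0$.

The position $(v,t,o)$, with $t=c_1\dots c_i$, belongs to the owner of $v$. It has one move, called a *step*, for each edge $e=(v,w)$ of $G$:

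- **(S1)** If $e\in B_{c_j}$ for some $j\in[1;i]$, take the least such $j$. The step leads to $(w,t_{\le j-1})$ with priority $\mathsf{odd}_{j-1}$.
- **(S2)** Otherwise, if $o$ is a group $(S,H)$ and $e\in H$, it leads to $(w,t)$ with priority $\mathsf{odd}_i$.
- **(S3)** Otherwise, it leads to $(w,t)$ with priority $\mathsf{even}_i$.

A group used as an option is not stored in the context, and this keeps $\mathcal P$ small. The price is that a winning play of $\mathcal P$ need not project to a winning play of $\mathfrak G$. We therefore argue about strategies.

**Lemma 4.** *Let $D$ be a dominion of $\mathcal P$ with a positional witnessing strategy, and let $W=\{v\mid (v,t)\in D\text{ for some }t\}$. In time $Z\cdot N^{O(1)}$ one can compute from these a positional strategy of Player 0 that wins $\mathfrak G$ from all of $W$.*

*Proof sketch [Full proof in App. B].* We interleave a progress measure of $\mathcal P$ with the colours of the context. At each vertex, Player 0 plays as she does in the context with the least resulting tuple. The vertices that recur in a play then agree on a prefix $t$ of their contexts. Either a colour of $t$ makes the play winning, or the play eventually avoids $U(t)$. In the second case, some recurring vertex has as its option a group that the play violates. ∎

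**Lemma 5.** *The game $\mathcal P$ has a dominion of at most $n^2(\ell+2)$ positions that contains $(v,\epsilon)$ for every vertex $v$ won by Player 0 in $\mathfrak G$.*

*Proof sketch [Full proof in App. B].* We decompose the graph of a positional winning strategy recursively into strongly connected components. A component with an edge and an odd top priority violates some group. If that group has one source vertex outside $U(t)$, it becomes the option of that vertex and the context stays the same. Otherwise it is appended to the context. The source sets of the appended groups form a fresh sequence, so there are at most $r$ of them. ∎

*Proof of Thm. 1.* We first find $r$ by a depth-first enumeration of the fresh sequences of source sets, of which there are at most $(r+1)k^r$. The game $\mathcal P$ has $N^{O(1)}$ positions and moves per context, so it can be built in time $Z\cdot N^{O(1)}$. Moreover, $Z\le((h+1)k)^r\le N^{2r}$. By Lem. 4 and Lem. 5, Player 0 wins $v$ in $\mathfrak G$ if and only if she wins $(v,\epsilon)$ in $\mathcal P$.

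Now subdivide each move of $\mathcal P$ by a vertex that carries its priority, and give priority $0$ to the old positions. Lem. 2 followed by Lem. 4 gives item 2.

After the subdivision, the dominion of Lem. 5 has at most $M=N^{O(1)}$ vertices. Apply Lem. 3 with this $M$ and $q=\ell+1$. The resulting dominion contains $(v,\epsilon)$ for all $v\in\mathit{Win}_0$, so Lem. 4 returns exactly $\mathit{Win}_0$, with a winning strategy. The binomial coefficient in Lem. 3 is at most $(q+1)^{\lceil\log M\rceil+1}=N^{O(\log(\ell+1))}$, which gives item 3.

The same coefficient is at most $2^{\lceil\log M\rceil+q+1}\le 2^{\ell}N^{O(1)}$. For reachability we have $\ell=r+1$ and $Z=(r+1)k^r$. Since $2k\le N$, item 1 follows. ∎

### 4.2 Combining Progress Assumptions

We recall the other assumptions of [16]. A *live edge* is a live group with one edge. A *co-live edge* $e$ stands for $\neg\square\lozenge e$. A *persistent live group* $(Q,C,T)$, where $T\subseteq Q\subseteq V$ and $C$ is a set of Player 0 edges, stands for
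$$\square\big(\square(Q\wedge\mathit{cont}(C))\Rightarrow\lozenge T\big),\qquad \mathit{cont}(C)=\bigwedge_{(u,v)\in C}(u\Rightarrow\bigcirc v).$$

**Corollary 1.** *Fix $r\ge0$. Consider reachability or parity games augmented simultaneously with live groups of depth at most $r$ and with any number of live edges, co-live edges, singleton-source live groups and persistent live groups. They reduce in polynomial time to games with guarded groups of depth at most $r+1$, and hence can be solved in PTIME.*

*Proof.* The negation of a persistent live group assumption is $\lozenge\square(Q\wedge\neg T\wedge\mathit{cont}(C))$. The formula under $\lozenge\square$ depends only on the current edge. If $K$ is the set of edges that satisfy it, the assumption is equivalent to the guarded group $(V,E\setminus K)$.

Next, subdivide each co-live edge $e=(u,w)$ by a new vertex $v_e$, which has priority $0$ or is a non-target, respectively. Replace $e$ by $(u,v_e)$ in all groups and add the group $(\{v_e\},\emptyset)$.

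Apart from the source sets of the given groups of depth at most $r$, the source family now contains only singletons and the original vertex set $V$. A fresh sequence contains no singleton and contains $V$ at most once. It stays fresh when $V$ is deleted. Hence the depth is at most $r+1$. ∎

### 4.3 Live Groups in Product Games

In [16], a labelled game is composed with a component that has live edges, and the two synchronize on edge labels. A live edge $(u,u')$ with label $a$ becomes the live group of all product edges that project to it. The source set of this group consists of the pairs $(v,u)$ in which $v$ is a Player 1 vertex with an outgoing $a$-edge.

Call the labelled game *receptive* if each of its Player 1 vertices has an outgoing edge for each label of a live edge. In that case the source set depends only on $u$. A fresh sequence never repeats a set, so we obtain the following.

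**Corollary 2.** *The product of a receptive reachability or parity game with a component whose live edges start in at most $s$ vertices has depth at most $s$. For fixed $s$ it can be solved in PTIME, however many live edges there are.*

The NP-hard products constructed in [16] have $s=1$. Their hardness thus depends on the first factor being able to block actions.

## 5 Unbounded-Depth Live Group Assumptions

We now show that bounded depth is the only hereditary restriction on source families that avoids NP-hardness.

**Definition 3.** A class $\mathcal C$ of finite families of finite sets is *hereditary* if it is closed under renaming elements, deleting members of a family, and intersecting all members with a common set. The *matching* $\mathcal M_m$ and the *chain* $\mathcal K_m$ are the families
$$\mathcal M_m=\big\{\{2j-1,2j\}\mid j\in[1;m]\big\},\qquad \mathcal K_m=\big\{[1;2j]\mid j\in[1;m]\big\}.$$

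**Theorem 2.** *Let $\mathcal C$ be hereditary. Consider the problem of deciding whether Player 0 wins a given vertex of a reachability (resp. parity) game augmented with live groups whose source family is promised to lie in $\mathcal C$.*

1. *If $\mathcal C$ contains all matchings or all chains, the problem is NP-complete.*
2. *Otherwise $\mathcal C$ has bounded depth, and the problem is in PTIME.*

The proof uses a Ramsey argument and a hardness construction.

**Lemma 6.** *A hereditary class has unbounded depth if and only if it contains all matchings or all chains.*

*Proof.* Both $\mathcal M_m$ and $\mathcal K_m$ have depth $m$. For the converse, fix $m$ and take a family in $\mathcal C$ with a sufficiently long fresh sequence $S_1,S_2,\dots$. Choose distinct $a_j,b_j\in S_j$ that lie in no earlier set. Label each pair $i<j$ by the truth values of $a_i\in S_j$ and $b_i\in S_j$. By Ramsey's theorem, there are indices $j_1<\dots<j_{2m}$ all of whose pairs have the same label.

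If both truth values are false, keep $S_{j_1},\dots,S_{j_m}$ and intersect them with $\{a_{j_1},b_{j_1},\dots,a_{j_m},b_{j_m}\}$. The result is a copy of $\mathcal M_m$. Otherwise we may assume that the first value is true. Keep $S_{j_2},S_{j_4},\dots,S_{j_{2m}}$ and intersect them with $\{a_{j_1},a_{j_2},\dots,a_{j_{2m}}\}$. The result is a copy of $\mathcal K_m$.

One of the two families lies in $\mathcal C$ for infinitely many $m$, and then for all $m$ by deleting members. ∎

The next lemma extends the reduction of [16], whose source family is a matching, to every family.

**Lemma 7.** *Let $\mathcal S$ be a family of non-empty sets with a given fresh sequence $S_1,\dots,S_m$, and let $\varphi$ be a CNF formula with $m$ variables. In polynomial time one can construct a reachability game augmented with live groups whose source family is exactly $\mathcal S$, and in which Player 0 wins the initial vertex if and only if $\varphi$ is satisfiable.*

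*Proof.* We may assume that $\varphi$ has a clause and no empty clause. Choose two elements of $S_j$ that lie in no earlier set and identify them with the literals $x_j$ and $\neg x_j$.

The vertices are the initial vertex $v_0$, the target $\mathit{goal}$, the clauses, and the elements of $\bigcup\mathcal S$. Only the clauses belong to Player 0. Edges lead from $v_0$ to each clause, from each clause to its literals, from each element of $\bigcup\mathcal S$ to $v_0$ and to $\mathit{goal}$, and from $\mathit{goal}$ to itself. For each $j$ and each $y\in\{x_j,\neg x_j\}$ we take the live group
$$H_y=\{(y,\mathit{goal})\}\cup\{(z,v_0)\mid z\in S_j\setminus\{y\}\},$$
whose source set is $S_j$. For each $S\in\mathcal S$ we also take $\{(z,v_0)\mid z\in S\}$, which no play violates.

Suppose that $\varphi$ has a satisfying assignment, and let Player 0 always choose a true literal. Consider a play from $v_0$ that avoids $\mathit{goal}$. Let $j$ be least such that a literal $y\in\{x_j,\neg x_j\}$ is visited infinitely often. The set $S_j$ contains no literal of index above $j$, and the play visits neither the negation of $y$ nor any element that is not a literal. So $y$ is the only vertex of $S_j$ visited infinitely often. The play violates $H_y$, and Player 0 wins.

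Suppose that $\varphi$ is unsatisfiable. Then every positional strategy of Player 0 chooses $x_j$ at one clause and $\neg x_j$ at another, for some $j$. Player 1 alternates between these two clauses and never moves to $\mathit{goal}$. Every group whose source set meets $\{x_j,\neg x_j\}$ contains $(x_j,v_0)$ or $(\neg x_j,v_0)$. So the assumption holds and Player 0 loses this play. By Lem. 1 she has no winning strategy. ∎

*Proof of Thm. 2.* Membership in NP follows from Lem. 1. In case 1, Lem. 7 with $\mathcal S=\mathcal M_m$ or $\mathcal S=\mathcal K_m$ gives NP-hardness for reachability. As $\mathit{goal}$ is a sink outside all source sets, the same game is a parity game with the same live groups. Case 2 follows from Lem. 6 and Thm. 1. ∎

## 6 Lower Bounds for Assumptions of Fixed Depth

The quantity $Z$ in Thm. 1 has two factors. The factor $k^r$ accounts for choosing $r$ groups, and the factor $\binom{h+r}{r}$ for placing them among the priorities. We show that each of these choices can encode a search problem. SETH [9] implies that, for every $\delta>0$, satisfiability of CNF formulas $\varphi$ with $\nu$ variables cannot be decided in time $2^{(1-\delta)\nu}\cdot\mathrm{poly}(|\varphi|)$.

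**Theorem 3.** *Assume SETH, and fix $r\ge1$ and $\varepsilon>0$. The winner of a given vertex cannot be decided*

1. *in time $O(N^{r-\varepsilon})$ for reachability games with live groups of depth $r$;*
2. *in time $O(N^{2r-\varepsilon})$ for parity games with live groups of depth $r$;*
3. *in time $O(N^{r-\varepsilon})$ for parity games with only $r$ live groups.*

*This holds even if every group consists of two edges of Player 1.*

In contrast to item 3, reachability games with $r$ live groups are solvable in time $(2r)^rN^{O(1)}$ by Thm. 1.

*Proof sketch [Full proof in App. C].* Following Pătraşcu and Williams [14], we split the variables into blocks and list all assignments of each block. Player 1 names a clause, and Player 0 answers with an assignment of one block that satisfies it. We arrange that she wins exactly if her answers are consistent. For $r$ blocks, an assignment is encoded by the one group in a star that Player 1 cannot serve. For $r$ further blocks, it is encoded by two adjacent priorities. ∎

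## Appendix A. Proof of Lem. 3

Run the lifting algorithm of [11] over the set of $\lceil\log M\rceil$-bounded adaptive counters of length at most $q$, extended by a top element $\top$. It computes the least progress measure with values in this set [11, Thm. 5, items 1–4]. The vertices whose value is not $\top$ form a dominion, and progressive edges give a positional witnessing strategy [11, Lem. 2].

Let $D$ be a dominion with $|D|\le M$. The subgame on $D$ has a progress measure into an ordered tree of height $q$ with at most $M$ leaves [10]. By the tree coding lemma [11, Lem. 1], we may take its values to be counters from our set. Extending it by $\top$ outside $D$ gives a progress measure of the whole game. Hence the least one is different from $\top$ throughout $D$.

There are at most $2M\binom{\lceil\log M\rceil+q+1}{q}$ counters [11, Lem. 6]. Each vertex is lifted at most this many times. In the usual implementation, a lift costs a bounded number of counter operations per incident edge, which gives the time bound. ∎

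## Appendix B. Correctness of the Reduction

### Proof of Lem. 4

Let $\tau$ be the positional strategy witnessing $D$. Call a move from a position of $D$ *compliant* if that position belongs to Player 1 or the move is the one chosen by $\tau$. Compliant moves stay in $D$.

**A progress measure.** As in [10], for $x\in D$ and $j\in[0;\ell]$, let $\mu_j(x)$ be the largest number of moves of priority $\mathsf{odd}_j$ on a compliant path from $x$ that has no priority above $\mathsf{odd}_j$. This number is finite, because no compliant cycle has an odd maximal priority. It can be computed by contracting strongly connected components and finding longest paths in the resulting acyclic graph. By definition:

> (M) If a compliant move $x\to x'$ has priority at most $\mathsf{odd}_j$, then $\mu_j(x')\le\mu_j(x)$. The inequality is strict if the priority equals $\mathsf{odd}_j$.

Order the colours arbitrarily and add a new largest element $\infty$. For $x=(v,t)\in D$ with $t=c_1\dots c_i$, put $c_{i+1}=\dots=c_\ell=\infty$ and
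$$\mathrm{sig}(v,t)=\big(\mu_0(x),c_1,\mu_1(x),c_2,\dots,c_\ell,\mu_\ell(x)\big).$$
A compliant descent from $(v,t)$ increases no $\mu_j$ and replaces an entry $\infty$ by a colour. A compliant ascent to a context of length $j$ keeps $c_1,\dots,c_j$, increases none of $\mu_0,\dots,\mu_{j-1}$, and decreases $\mu_j$. So both kinds of move strictly decrease $\mathrm{sig}$.

**The strategy.** For $v\in W$, let $t(v)$ minimize $\mathrm{sig}(v,t)$ over all $t$ with $(v,t)\in D$, and put $\lambda(v)=\mathrm{sig}(v,t(v))$. By minimality, $\tau$ commits at $(v,t(v))$, say to the option $o(v)$. For $v\in W\cap V_0$, let $\sigma$ choose the edge of the step that $\tau$ takes at $(v,t(v),o(v))$. All of this can be computed in time $Z\cdot N^{O(1)}$.

Let $e=(v,w)$ be an edge with $v\in W$, and assume that it is the edge chosen by $\sigma$ if $v\in V_0$. The step for $e$ from $(v,t(v),o(v))$ is compliant, so $w\in W$. Define
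$$\mathrm{len}(e)=\begin{cases}2j+1&\text{if this step has priority }\mathsf{odd}_j,\\ 2j&\text{if this step has priority }\mathsf{even}_j.\end{cases}$$
In both cases the step leads to $(w,t(v)_{\le j})$. Applying (M) to the commit and to the step, and using $\lambda(w)\le\mathrm{sig}(w,t(v)_{\le j})$, we get
$$\lambda(w)|_{\mathrm{len}(e)}\le\lambda(v)|_{\mathrm{len}(e)},\quad\text{strictly if }\mathrm{len}(e)\text{ is odd.}\tag{2}$$

**The strategy is winning.** Take a play from $W$ that follows $\sigma$. Let $X$ and $Y$ be the sets of vertices and edges that occur in it infinitely often. The graph $(X,Y)$ is strongly connected. Choose $e_0\in Y$ with $\mathrm{len}(e_0)$ minimal.

By (2), $\lambda|_{\mathrm{len}(e_0)}$ does not increase along any edge of $Y$, so it is constant on $X$. Hence $\mathrm{len}(e_0)$ is even, say $2i$, and the source of $e_0$ has a context $t=c_1\dots c_i$ of length $i$. Since $\lambda|_{2i}$ is constant on $X$, the context $t$ is a prefix of $t(v)$ for every $v\in X$.

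No edge $e\in Y$ lies in $B_{c_j}$ with $j\le i$, since (S1) would give $\mathrm{len}(e)\le2j-1<2i$. If $X$ meets $U(t)$, the play therefore satisfies one of the Rabin pairs $(F_{c_j},B_{c_j})$ and is winning.

Now assume $X\cap U(t)=\emptyset$. Let $X'$ be the set of vertices of $X$ at which $\lambda|_{2i+1}$ is least. By (2),
$$\text{no edge }e\in Y\text{ starting in }X'\text{ has }\mathrm{len}(e)=2i+1.\tag{3}$$
Suppose that all edges of $Y$ starting in $X'$ had $\mathrm{len}(e)\ge2i+2$. By (2) they would all end in $X'$, so $X'=X$ by strong connectivity. This contradicts $\mathrm{len}(e_0)=2i$. Hence some $v\in X'$ has an outgoing edge $e\in Y$ with $\mathrm{len}(e)=2i$, and so $t(v)=t$.

As $v\notin U(t)$, the option $o(v)$ is not $*$. It is a group $(S,H)$ with $S\setminus U(t)=\{v\}$, and therefore $S\cap X=\{v\}$. An edge $e'\in H\cap Y$ would start in $v$, because $\mathsf{src}(H)\subseteq S$. Rule (S1) does not apply to it, so (S2) would give $\mathrm{len}(e')=2i+1$, contradicting (3). Thus the play visits $S$ infinitely often and takes edges of $H$ only finitely often. It violates the assumption and is winning. ∎

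### Proof of Lem. 5

Let $W$ be the winning region of Player 0 in $\mathfrak G$, and let $\sigma$ be a positional strategy that wins from all of $W$ (Lem. 1). The objective is independent of finite prefixes, so plays from $W$ that follow $\sigma$ stay in $W$. Let $G_\sigma$ be the graph on $W$ with all edges of Player 1 and the edges chosen by $\sigma$. For $C\subseteq W$, let $E_\sigma[C]$ be the set of its edges with both ends in $C$.

If $(C,E_\sigma[C])$ is strongly connected and has an edge, then some play following $\sigma$ takes exactly the edges of $E_\sigma[C]$ infinitely often. This play is winning. So for every such $C$:

> (W) The largest priority in $C$ is even, or some group $(S,H)$ satisfies $S\cap C\neq\emptyset$ and $H\cap E_\sigma[C]=\emptyset$.

**The decomposition.** We assign to each $v\in W$ a context $t(v)$, an option $o(v)$ at $(v,t(v))$, and numbers $a_0(v),\dots,a_{|t(v)|}(v)$. This is done by calling $\mathrm{Split}(W,\epsilon)$. The procedure $\mathrm{Split}(A,t)$, with $i=|t|$, works as follows.

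First, each $v\in A\cap U(t)$ receives $t(v)=t$, $o(v)=*$ and $a_i(v)=0$. Put $R=A\setminus U(t)$.

Then perform iterations $b=1,2,\dots$ until $R$ is empty. In iteration $b$, choose a bottom strongly connected component $C$ of $(R,E_\sigma[R])$, which may be a single vertex without an edge. As $R\ne\emptyset$ and $F_0=V$, the colour $0$ does not occur in $t$. Let $p$ be the largest even priority that does not occur in $t$. Either $p=2h-2$ or $R\cap F_{p+2}=\emptyset$, so all priorities in $C$ are at most $p+1$.

- **(a)** If $E_\sigma[C]\cap B_p=\emptyset$, put $c=p$.

Otherwise $C$ has an edge and its largest priority is $p+1$. Let $g=(S,H)$ be a group provided by (W).

- **(b)** If $|S\setminus U(t)|\ge2$, put $c=g$.
- **(c)** Otherwise $S\setminus U(t)=\{v\}$ for some $v\in C$. Put $t(v)=t$, $o(v)=g$ and $a_i(v)=b$, and remove only $v$ from $R$.

In cases (a) and (b), put $a_i(v)=b$ for all $v\in C$, call $\mathrm{Split}(C,tc)$, and remove $C$ from $R$.

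We check that this is well defined. A group is appended only if its source set has two vertices outside $U(t)$, and $U(t)$ contains the source sets of all groups in $t$. So the source sets of the groups in $tc$ form a fresh sequence, and there are at most $r$ of them. Priorities are appended in the required order. Hence $tc$ is a context, and the recursion terminates. Moreover, in each recursive call $\mathrm{Split}(C,tc)$ we have
$$C\cap U(t)=\emptyset\qquad\text{and}\qquad E_\sigma[C]\cap B_c=\emptyset.\tag{4}$$
By the first equation, the vertices that receive $*$ in this call lie in $F_c$, so $*$ is an option for them.

**Ranks.** Put $a_j(v)=0$ for $j>|t(v)|$, and let $\mathrm{rk}(v)=(a_0(v),\dots,a_\ell(v))$. For $j\le|t(v)|$, let $A_j(v)$ be the set containing $v$ on which $\mathrm{Split}$ was called with a context of length $j$. Thus $W=A_0(v)\supseteq A_1(v)\supseteq\cdots$. If $w\in A_j(v)$, then $\mathrm{rk}(w)|_j=\mathrm{rk}(v)|_j$, and $t(v)_{\le j}$ is a prefix of $t(w)$.

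Let $e=(v,w)$ be an edge of $G_\sigma$ and let $t(v)=c_1\dots c_i$. We claim the following.

- **(R1)** For $j\le i$ we have $\mathrm{rk}(w)|_j\le\mathrm{rk}(v)|_j$, strictly if $w\notin A_j(v)$.
- **(R2)** If $e\in B_{c_j}$ with $j\in[1;i]$, then $\mathrm{rk}(w)|_j<\mathrm{rk}(v)|_j$.
- **(R3)** If $o(v)=(S,H)$ and $e\in H$, then $\mathrm{rk}(w)|_{i+1}<\mathrm{rk}(v)|_{i+1}$.

For (R1), assume $w\notin A_j(v)$ and let $j'<j$ be largest with $w\in A_{j'}(v)$. In the call on $A_{j'}(v)$, the set $A_{j'+1}(v)$ was chosen as a bottom component of the current set $R$. The edge $e$ leaves this component, so $w$ was not in $R$ at that time. Hence $a_{j'}(w)<a_{j'}(v)$, while the first $j'$ entries of the two ranks agree.

For (R2), the second equation in (4) gives $w\notin A_j(v)$, and (R1) applies.

For (R3), by (R1) we may assume $w\in A_i(v)$. The vertex $v$ was removed in case (c), from a bottom component $C$ with $H\cap E_\sigma[C]=\emptyset$. So $w\notin C$, and hence $w\notin R$ at that time. This gives $a_i(w)<a_i(v)$.

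**The dominion.** Let $D$ consist of

- the positions $(w,t)$ with $w\in W$ and $t$ a prefix of $t(v)$ for some $v\in W$, and
- the positions $(v,t(v),o(v))$ with $v\in W$.

Then $|D|\le n^2(\ell+1)+n\le n^2(\ell+2)$, and $D$ contains $(v,\epsilon)$ for all $v\in W$.

At $(w,t)\in D$, Player 0 commits to $o(w)$ if $t=t(w)$. She descends towards $t(w)$ if $t$ is a proper prefix of $t(w)$, and she ascends otherwise. At $(v,t(v),o(v))$ with $v\in V_0$, she takes the step for the edge chosen by $\sigma$.

A play from $D$ that follows this strategy stays in $D$. After a finite prefix it splits into *rounds*. A round starts in some $(v,t(v),o(v))$ with the step for an edge $(v,w)$ of $G_\sigma$. It continues with ascents, then descents, and ends with the commit to $(w,t(w),o(w))$.

If a round contains a move of priority $\mathsf{odd}_j$, then
$$\mathrm{rk}(w)|_{j+1}<\mathrm{rk}(v)|_{j+1}.\tag{5}$$
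For a step of type (S1) this is (R2), and for a step of type (S2) it is (R3). An ascent of priority $\mathsf{odd}_j$ starts in $(w,t(v)_{\le j+1})$, where $t(v)_{\le j+1}$ is not a prefix of $t(w)$. Then $w\notin A_{j+1}(v)$, and (R1) gives (5). Furthermore, if the step of the round has priority $\mathsf{even}_i$, then $\mathrm{rk}(w)|_i\le\mathrm{rk}(v)|_i$ by (R1).

Suppose that the largest priority seen infinitely often were $\mathsf{odd}_j$. From some round on, every step has priority $\mathsf{odd}_{j'}$ with $j'\ge j$, or $\mathsf{even}_i$ with $i\ge j+1$. From then on, $\mathrm{rk}|_{j+1}$ never increases from one round to the next. By (5) it decreases infinitely often, which is impossible because $W$ is finite. So the play is winning, and $D$ is a dominion. ∎

## Appendix C. Proof of Thm. 3

Let $b,b'\ge0$, and let $\varphi$ be a CNF formula with $r(b+b')$ variables that has a clause and no empty clause. Split the variables into blocks $X_1,\dots,X_r$ of size $b$ and $X'_1,\dots,X'_r$ of size $b'$. Put $L=2^b$ and $L'=2^{b'}$. We identify assignments of $X_i$ with numbers $a\in[0;L-1]$ and write $a[j]$ for the $j$-th bit. We identify assignments of $X_i'$ with numbers $d\in[0;L'-1]$.

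**The game.** The clauses are the only vertices of Player 0, and $v_0$ is the initial vertex. For all $i\in[1;r]$, $j\in[1;b]$ and all $a$ and $d$, the edges are:

- $v_0\to C$ for every clause $C$;
- $C\to y_{i,a}$ if the assignment $a$ of $X_i$ makes a literal of $C$ true;
- $C\to y'_{i,d}$ if the assignment $d$ of $X'_i$ makes a literal of $C$ true;
- $y_{i,a}\to z_{i,j,1-a[j]}$ and $z_{i,j,a[j]}\to w_{i,a}$;
- $y'_{i,d}\to p_{i,d}\to f_i\to w_{i,a}$ and $y'_{i,d}\to q_{i,d}\to u_i$;
- $w_{i,a}\to u_i\to v_0$ and $u_i\to\mathit{goal}\to\mathit{goal}$.

If $b=0$ we omit the vertices $y_{i,a}$. If $b'=0$ we omit $y'_{i,d}$, $p_{i,d}$, $q_{i,d}$ and $f_i$. Note that from $y_{i,a}$, Player 1 can reach in two moves exactly the vertices $w_{i,\tilde a}$ with $\tilde a\neq a$.

The priorities are
$$\mathbb P(q_{i,d})=2(iL'+d)+1,\qquad \mathbb P(p_{i,d})=2(iL'+d)+2,\qquad \mathbb P(\mathit{goal})=0,$$
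and $1$ at all other vertices. The live groups are
$$H_{i,a}=\{(u_i,\mathit{goal}),\,(w_{i,a},u_i)\}.$$
Their source sets form $r$ disjoint stars, so the depth is $r$. For fixed $r$, the game has size $N\le2^{\max(b,b')}\cdot\mathrm{poly}(|\varphi|)$ and can be built within the same time bound. We claim that Player 0 wins from $v_0$ if and only if $\varphi$ is satisfiable.

**Satisfiable formulas.** Let a satisfying assignment have the parts $a_i$ on $X_i$ and $d_i$ on $X_i'$. At each clause, Player 0 moves to a successor of the form $y_{i,a_i}$ or $y'_{i,d_i}$. She wins every play that reaches $\mathit{goal}$. In any other play, let $i$ be largest such that $u_i$ is visited infinitely often.

Suppose first that $p_{i,d_i}$ is visited infinitely often. Its priority exceeds that of $q_{i,d_i}$ and those of all vertices $p_{i',d}$ and $q_{i',d}$ with $i'<i$. The vertices $p_{i',d}$ and $q_{i',d}$ with $i'>i$ lead to $u_{i'}$, so they are visited finitely often. Hence the largest priority seen infinitely often is $\mathbb P(p_{i,d_i})$, which is even.

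Otherwise $f_i$ is visited finitely often. The other predecessors $z_{i,j,a_i[j]}$ of $w_{i,a_i}$ are never visited. So $w_{i,a_i}$ is visited finitely often, and the play violates $H_{i,a_i}$. Player 0 wins in both cases.

**Unsatisfiable formulas.** By Lem. 1 it suffices to defeat every positional strategy of Player 0. Such a strategy chooses two different assignments of some block at two clauses. Otherwise its choices would extend to a satisfying assignment. Player 1 uses only these two clauses and never moves to $\mathit{goal}$.

If the two choices are $y_{i,a}$ and $y_{i,\tilde a}$, then each vertex $w_{i,\cdot}$ can be reached from one of them. Player 1 visits all these vertices in turn. The play sees only priority $1$.

If the two choices are $y'_{i,d}$ and $y'_{i,\tilde d}$ with $d<\tilde d$, Player 1 alternates between $p_{i,d}$ and $q_{i,\tilde d}$. From $f_i$ he visits all vertices $w_{i,\cdot}$ in turn. The largest priority seen infinitely often is $\mathbb P(q_{i,\tilde d})>\mathbb P(p_{i,d})$, which is odd.

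In both cases every edge from a vertex $w_{i,\cdot}$ to $u_i$ is taken infinitely often, and no source vertex of a group $H_{i',\cdot}$ with $i'\neq i$ is visited. The assumption holds and the objective fails, so Player 1 wins. This proves the claim.

**Choice of parameters.** We may assume $\varepsilon<1$. Given a formula with $\nu$ variables, we add dummy variables as needed and choose $(b,b')$ as follows.

1. Take $b=\lceil\nu/r\rceil$ and $b'=0$. All vertices except $\mathit{goal}$ have priority $1$, so the objective is $\lozenge\mathit{goal}$.
2. Take $b=b'=\lceil\nu/(2r)\rceil$.
3. Take $b=0$ and $b'=\lceil\nu/r\rceil$. There are exactly $r$ groups.

Put $s=2r$ in case 2 and $s=r$ in the other cases. Then $N\le2^{\nu/s}\cdot\mathrm{poly}(|\varphi|)$. For $s\ge2$, an algorithm with running time $O(N^{s-\varepsilon})$ would decide satisfiability in time $2^{(1-\varepsilon/s)\nu}\cdot\mathrm{poly}(|\varphi|)$, including the construction of the game. This contradicts SETH.

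For $s=1$ the bound holds for the trivial reason that an algorithm must read the input. Indeed, consider a long path that leads to $\mathit{goal}$, together with one unreachable group. Replacing any edge of the path by a self-loop changes the winner, so every such edge has to be read. ∎
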